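# Predicting every binary sequence almost as well as a random one

Claude

*Autonomous unpublished manuscript*

**Abstract**

Freund showed that, for the log loss, the worst-case regret of the Bayes algorithm with Jeffreys' prior is asymptotically only $1/2$ larger than its average regret on a biased coin. We ask whether the average-case guarantee of *every* algorithm can be turned into a worst-case guarantee so cheaply, and we show that it can. Given any algorithm and any sequence length $T$, we construct a Bayes algorithm whose regret relative to each coin $p$, on every sequence, exceeds the average regret of the given algorithm on that coin by at most $9/16$. For $p\in[1/4,3/4]$ the excess is at most $1/2$, which is optimal. We then show that a bounded excess also suffices for the square loss, and for every proper loss whose curvature relative to the log loss is Dini continuous. The Dini condition is sharp, and for some mixable losses the excess must grow like $\ln T$.

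## 1 Introduction

This paper measures how much a predictor can gain by assuming that its data are random. We first recall the prediction problem and the two usual ways of evaluating a solution.

An algorithm $A$ reads the bits of $\mathbf x=x_1,\dots,x_T$ in order. Before reading $x_t$ it outputs $a_t\in[0,1]$, and it then pays $\ell(a_t,x_t)$. We use proper losses in their standard integral form [15],

$$\ell(a,0)=\int_0^a\frac{\lambda(s)}{1-s}\,ds,\qquad \ell(a,1)=\int_a^1\frac{\lambda(s)}{s}\,ds, \tag{1}$$

where $\lambda\ge0$ is integrable. The *log loss* has $\lambda=1$ and the *square loss* has $\lambda(s)=2s(1-s)$. The function $\lambda$ is the curvature of the loss relative to the log loss, and the *mixable* losses are those for which it is bounded [6, 11]. If a bit is 1 with probability $p$, predicting $a$ instead of $p$ increases the expected loss by

$$D(p,a)=\int_p^a\frac{(s-p)\lambda(s)}{s(1-s)}\,ds\ \ge 0. \tag{2}$$

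For the log loss this is the divergence $D_{\rm KL}(p\|a)$.

Let $L_A(\mathbf x)$ be the total loss of $A$, and $L_p(\mathbf x)$ that of the constant prediction $p$. Let $P_p$ be the law of independent flips of a coin with bias $p$, and let $\hat\theta$ be the fraction of ones in a sequence. We compare $A$ with the coin $p$ either on average or in the worst case:

$$R_{\rm av}(A,T,p)=E_{\mathbf x\sim P_p}\big(L_A(\mathbf x)-L_p(\mathbf x)\big),\qquad R_{\max}(A,T,p)=\max_{\mathbf x}\big(L_A(\mathbf x)-L_p(\mathbf x)\big).$$

The maximum is over all sequences of length $T$ with $L_p(\mathbf x)<\infty$, however unlike the coin $p$ they look.

Freund [8] bounded the regret of the Bayes algorithm with Jeffreys' prior relative to the best coin in hindsight. Away from the endpoints, his bound is asymptotically just $1/2$ above the average regret found by Xie and Barron [19]. He concluded that the assumption of randomness is worth less than one bit.

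That comparison concerns one algorithm, which treats all coins nearly alike. A statistician may prefer an algorithm that favors the fair coin, or an irregular set of coins that changes with $T$. Is the assumption worth more to such a statistician?

To make the question precise, define the *value of randomness* on an interval $I$ of coins by

$$G_T(I)=\sup_A\ \inf_B\ \sup_{p\in I}\big(R_{\max}(B,T,p)-R_{\rm av}(A,T,p)\big), \tag{3}$$

where coins with $R_{\rm av}(A,T,p)=\infty$ are ignored. Write $G_T=G_T([0,1])$. A single algorithm $B$ must thus reproduce, on every sequence, all the guarantees that $A$ gives on average.

One cannot simply take $B=A$. The algorithm that always predicts $1/2$ has bounded average regret on the coin $1/2+1/\sqrt T$, but its regret relative to that coin on the all-ones sequence is of order $\sqrt T$.

Our answer has two parts.

- **Log loss.** For every $T$,
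$$G_T\le 9/16\qquad\text{and}\qquad G_T([1/4,3/4])\le 1/2 .$$
Moreover, $G_T(I)\to1/2$ for every closed interval $I\subset(0,1)$ of positive length. Randomness is therefore worth less than $0.82$ bits to any algorithm, and Freund's $1/2$ is the exact limiting value in the interior.

- **Other losses.** If $\lambda\le c$ has modulus of continuity $\omega$, then
$$G_T=O\Big(c+\sum_{n=1}^T\frac{\omega(n^{-1/2})}{n}\Big),$$
and neither term can be improved. So $G_T$ is bounded for the square loss, but not for every mixable loss.

Section 2 constructs $B$ for the log loss, Section 3 analyzes it, and Section 4 relates the bound to earlier work. Section 5 treats the square loss and other mixable losses, and Section 6 the absolute loss. Section 7 lists open problems. The longer calculations are in the appendices.

## 2 The algorithm

In this section the loss is the log loss. An algorithm $A$ then defines a distribution $Q(\mathbf y)=e^{-L_A(\mathbf y)}$ on $\{0,1\}^T$. Let $q_j$ be the probability under $Q$ that a sequence contains exactly $j$ ones.

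The algorithm $B$ is the Bayes algorithm whose prior puts mass $q_j$ on a coin $\theta_j\in(0,1)$, for $j=0,\dots,T$. In other words, we let $A$ generate an imaginary sequence, estimate a bias from it, and use the law of the estimate as the prior. We derive a bound first and then choose the $\theta_j$ to suit it.

Fix a coin $p$ and a sequence $\mathbf x$ of any length. Let $\mathbf Y\sim P_p$ have length $T$, and let $J$ be its number of ones. Then

$$e^{-L_B(\mathbf x)}=\sum_{j}q_jP_{\theta_j}(\mathbf x)\ \ge\ E\left[\frac{Q(\mathbf Y)}{P_p(\mathbf Y)}\,P_{\theta_J}(\mathbf x)\right].$$

Jensen's inequality gives

$$L_B(\mathbf x)\le R_{\rm av}(A,T,p)+E\,L_{\theta_J}(\mathbf x). \tag{4}$$

This is the familiar Gibbs, or Donsker–Varadhan, change of measure. Only the imaginary sequence is averaged over, while $\mathbf x$ remains arbitrary.

We now need $E\ln\theta_J\ge\ln p-O(1/T)$ and $E\ln(1-\theta_J)\ge\ln(1-p)-O(1/T)$, uniformly in $p$. Harmonic numbers give a nearly unbiased estimate of a logarithm, a device used by Grassberger [10] for estimating entropy. Let $H_j=1+\frac12+\dots+\frac1j$, with $H_0=0$, and let $\gamma$ be Euler's constant. We set

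$$u_j=e^{H_j-\gamma},\qquad \theta_j=\frac{u_j}{u_j+u_{T-j}} . \tag{5}$$

**Lemma 1.** *(a) For all $j\ge0$, $u_j=j+\frac12+\epsilon_j$ with $0\le\epsilon_j\le\frac1{16(j+1)}$.*

*(b) If $J$ is binomial with parameters $T$ and $p>0$, then $E\ln u_J\ge\ln p+\ln u_T$.*

Appendix A contains the proof.

## 3 Log-loss

**Theorem 1.** *Let $A$ be any algorithm, let $T\ge1$, and let $B$ be the Bayes algorithm of Section 2. For every $p\in[0,1]$ and every $n\ge1$,*

$$R_{\max}(B,n,p)\le R_{\rm av}(A,T,p)+\frac nT\,g_T(p),$$

*where*

$$g_T(p)=\min\left\{\frac9{16},\ \ \frac12+\frac1{T+1}\left(\frac1{16p(1-p)}-\frac13\right)\right\}.$$

*In particular, $G_T\le9/16$ and $G_T([1/4,3/4])\le1/2$.*

**Proof of Theorem 1:** Put

$$\Delta=E\ln\frac{u_J+u_{T-J}}{u_T}.$$

Lemma 1(b), applied to $J$ and to $T-J$, gives $E\,\ell(\theta_J,x)\le\ell(p,x)+\Delta$ for both values of the bit $x$. By (4), the regret on any sequence of length $n$ is at most $R_{\rm av}(A,T,p)+n\Delta$. It remains to show that $T\Delta\le g_T(p)$.

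First,

$$u_J+u_{T-J}-u_T=\tfrac12+\epsilon_J+\epsilon_{T-J}-\epsilon_T\le\tfrac9{16}.$$

Indeed, if $J\in\{0,T\}$ the last three terms add up to $\epsilon_0\le1/16$, and otherwise $\epsilon_J$ and $\epsilon_{T-J}$ are at most $1/32$ each. As $u_T>T$, we get $T\Delta\le9/16$.

Second, $u_T\ge T+1/2$ and $E\frac1{J+1}\le\frac1{(T+1)p}$, with the corresponding bound for $T-J$. Hence

$$\Delta\le\ln\frac{T+1}{T+1/2}+\frac{E(\epsilon_J+\epsilon_{T-J})}{T+1}\le\ln\frac{T+1}{T+1/2}+\frac1{16(T+1)^2p(1-p)}.$$

We have $\ln(b/a)\le(b-a)/\sqrt{ab}$ for $b\ge a>0$, and $(T+1)(T+1/2)\ge(T+2/3)^2$. Therefore

$$T\ln\frac{T+1}{T+1/2}\le\frac{T}{2(T+2/3)}\le\frac12-\frac1{3(T+1)} .$$

This proves the second bound. Finally, $16p(1-p)\ge3$ on $[1/4,3/4]$. ∎

The constant $1/2$ cannot be lowered. We state this for a general loss, for use in Section 5.

**Theorem 2.** *Let the loss be of the form (1). Let $I\subset(0,1)$ be a closed interval, and let $\lambda$ be continuous at an interior point $p_0$ of $I$. Then*

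$$\liminf_{T\to\infty}G_T(I)\ge\lambda(p_0)/2 .$$

This is proved in Appendix B. Together, the two theorems show that $G_T(I)\to1/2$ for the log loss.

Our algorithm $B$ depends on $T$, whereas the Bayes algorithm with Jeffreys' prior does not. For a general $A$, removing this dependence has a cost of order $\ln\ln T$.

**Theorem 3.** *For the log loss and every algorithm $A$ defined on all trials, there is a Bayes algorithm $B$ such that*

$$R_{\max}(B,T,p)\le R_{\rm av}(A,T,p)+g(T)\quad\text{for all }T\text{ and }p, \tag{6}$$

*with $g(T)=2\ln(2+\log_2T)+9/8$. If $A$ always predicts $1/2$, then any algorithm $B$ and function $g$ satisfying (6) have $\limsup g(T)/\ln\ln T\ge1/2$.*

**Proof of Theorem 3:** Mix the priors built for the lengths $2^i$, $i\ge0$, with weights $1/((i+1)(i+2))$. For $2^i\le T<2^{i+1}$ apply Theorem 1 to the $i$th prior. By (2), $R_{\rm av}(A,T,p)$ is nondecreasing in $T$, and the first claim follows.

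For the second claim, let $S=\sum_{t\le T}(2x_t-1)$ and apply (6) with $p=\frac12+\frac S{4T}$. A Taylor expansion gives

$$\ln\big(2^Te^{-L_B(\mathbf x)}\big)\ge\ln\big(2^TP_p(\mathbf x)\big)-TD_{\rm KL}(p\|\tfrac12)-g(T)=\frac{S^2}{4T}+O\Big(\frac{S^4}{T^3}\Big)-g(T).$$

Under the fair coin, $2^Te^{-L_B}$ is a nonnegative martingale, so it is almost surely bounded. By the law of the iterated logarithm, $S^4/T^3\to0$ and $\limsup S^2/(T\ln\ln T)=2$ almost surely. ∎

## 4 Comparison to other results regarding log-loss

Earlier comparisons of the two kinds of regret mostly concern the min-max values of a class $\mathcal P$,

$$V_{\rm av}(\mathcal P,T)=\inf_A\sup_{p\in\mathcal P}R_{\rm av}(A,T,p),\qquad V_{\max}(\mathcal P,T)=\inf_B\sup_{p\in\mathcal P}R_{\max}(B,T,p).$$

The first is a channel capacity, and the second is the logarithm of Shtarkov's sum [16].

For the class of all distributions on $m$ letters, Xie and Barron [19, 20] showed that the difference tends to $(m-1)/2$. Yagli, Altuğ and Verdú [21] interpolated between the two values. For a fixed regular family of dimension $d$, the expansions of Clarke and Barron [3] and Rissanen [14] differ by $d/2$. Feder and Polyanskiy [7] examine this gap under misspecification. All these comparisons are asymptotic, with the class held fixed. Mourtada [13] treats arbitrary subsets of the Gaussian location model without asymptotics, and determines each value up to a constant factor.

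Our argument bounds the difference additively, for every class and every length.

**Corollary 1.** *For the log loss, every nonempty set $\mathcal P$ of distributions on $m$ letters, and every $T$,*

$$0\le V_{\max}(\mathcal P,T)-V_{\rm av}(\mathcal P,T)\le\tfrac9{16}(m-1).$$

**Proof:** The lower bound holds because $R_{\rm av}\le R_{\max}$. For the upper bound, let $J_1,\dots,J_m$ be the letter counts of the imaginary sequence, and estimate the probability of letter $i$ by $u_{J_i}/\sum_k u_{J_k}$. Each $J_i$ is binomial, so the proof of Theorem 1 applies with $\Delta=E\ln(\sum_iu_{J_i}/u_T)$. Either one count equals $T$ or at least two counts are positive. In both cases $\sum_i\epsilon_{J_i}-\epsilon_T\le(m-1)/16$. Hence $\sum_iu_{J_i}-u_T\le\frac9{16}(m-1)$, which bounds $T\Delta$. ∎

Theorem 1 says more than the corollary, because it preserves the whole trade-off between coins. Such trade-offs were studied in the worst case by Koolen [12], for experts under the absolute loss. We know of no earlier result that transfers every average-case trade-off to the worst case.

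## 5 Square loss and other mixable losses

The proof of Theorem 1 uses the fact that a log-loss algorithm is a distribution. For other losses we first pass to the log loss and then return, at the exchange rate $\lambda(p)$ near the coin $p$. The cost depends on how quickly $\lambda$ varies.

A *modulus* is a function $\omega$ that is positive, nondecreasing and concave on $(0,\infty)$, with $\omega(0)=0$. It satisfies $\omega(ts)\le\max(1,t)\,\omega(s)$. We say that $\lambda$ has modulus $\omega$ if $|\lambda(p)-\lambda(s)|\le\omega(|p-s|)$ on $[0,1]$. We allow $\omega$ to jump at 0, so every bounded $\lambda$ has a modulus. Put

$$\Omega_T=\sum_{n=1}^T\frac{\omega(n^{-1/2})}n .$$

From here on, $C$ denotes an absolute constant whose value may change from line to line.

**Theorem 4.** *If $c>0$ and $\lambda\le c$ has modulus $\omega$, then $G_T\le C(c+\Omega_T)$ for every $T$.*

**Theorem 5.** *There is an absolute constant $\kappa>0$ with the following property. For every modulus $\omega$ there are a function $\lambda\le\omega(1)$ with modulus $\omega$ and a set of coins $\mathcal P$ such that, for every $T$,*

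$$G_T\ \ge\ V_{\max}(\mathcal P,T)-V_{\rm av}(\mathcal P,T)\ \ge\ \kappa\,\Omega_T-\omega(1).$$

Thus the value of randomness is bounded for all losses with modulus $\omega$ if and only if Dini's condition

$$\int_0^1\frac{\omega(s)}s\,ds<\infty$$

holds. The condition covers every Hölder continuous $\lambda$. In particular, $G_T$ is bounded for the square loss, and Theorem 2 shows that its lower limit is at least $1/4$. At the other extreme, a constant modulus gives a mixable loss with $G_T=\Theta(\ln T)$.

Theorem 2 also shows that the term $c$ is needed: if $\lambda$ is continuous on $(0,1)$ but unbounded, then $G_T\to\infty$.

Theorem 5 is proved in Appendix D. Theorem 4 rests on two lemmas, proved in Appendix C. The first moves an average-case guarantee to the log loss.

**Lemma 2.** *Under the assumptions of Theorem 4, for every $A$ there is an algorithm $A^*$, with predictions in $(0,1)$, whose average log-loss regret $r(p)$ over $T$ trials satisfies*

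$$\lambda(p)\,r(p)\le R_{\rm av}(A,T,p)+C(c+\Omega_T)\qquad\text{for all }p.$$

The second is the exponential weights bound of Vovk [17] and of Haussler, Kivinen and Warmuth [11], confined to an interval.

**Lemma 3.** *Let $\lambda\le c_I$ on an interval $I$, where $c_I>0$. Take finitely many algorithms $A_i$ with predictions in $I\cap(0,1)$, and positive weights $w_i$ that sum to 1. Then some algorithm with predictions in $I\cap(0,1)$ has total loss at most $L_{A_i}+c_I\ln(1/w_i)$, for every $i$ and on every sequence.*

We also use the Hellinger distance $h(p,a)$, which is the Euclidean distance between $(\sqrt p,\sqrt{1-p})$ and $(\sqrt a,\sqrt{1-a})$. Its square is convex in each argument, and

$$(p-a)^2\le h^2(p,a)\le D_{\rm KL}(p\|a)\le(2+\ln W)\,h^2(p,a),\qquad W=\frac pa+\frac{1-p}{1-a}. \tag{7}$$

The last inequality holds with any upper bound on the likelihood ratio in place of $W$; see [1]. By (7) and Chernoff's bound, the fraction of ones in $n$ flips satisfies

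$$P_p\big(h(\hat\theta,p)\ge s\big)\le2e^{-ns^2}. \tag{8}$$

**Proof of Theorem 4:** We combine algorithms along a tree of intervals, as in the chaining algorithms of [2, 9]. Each node uses a learning rate and a prior adapted to the local value of $\lambda$.

*The tree.* Write $p=\sin^2\phi$ with $\phi\in[0,\pi/2]$. Two coins whose angles differ by $d$ have $d/2\le h\le d$. Repeated bisection of the angle gives a binary tree of closed intervals of coins, those of level $j$ having angular length $d_j=(\pi/2)2^{-j}$. We stop at the first level $k$ with $d_k\le2/\sqrt T$. Then $d_k>1/\sqrt T$.

*The masses.* Take $r$ from Lemma 2; it is finite and continuous. Give each leaf $I$ the mass $M(I)=\max_{p\in I}e^{-r(p)}$, attained at $p_I$. Give each other node the sum of the masses of its children.

Theorem 1, applied to $A^*$, yields a distribution $Q'$ on sequences with

$$Q'(\mathbf x)\ge e^{-9/16}M(I)\,P_{p_I}(\mathbf x)\quad\text{for all }\mathbf x\text{ and all leaves }I.$$

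Sum this over the sequences with $h(\hat\theta,p_I)<2/\sqrt T$. By (8), these have $P_{p_I}$-probability at least $1-2e^{-4}$. For each of them the angle of $\hat\theta$ is within $4d_k$ of that of $p_I$, so no sequence is counted for more than ten leaves. Hence

$$M([0,1])\le\frac{10\,e^{9/16}}{1-2e^{-4}}<20. \tag{9}$$

*The leaves.* At a leaf $I$, take the constant predictions at its angular midpoint $z$ and at those of its endpoints that lie in $(0,1)$. Combine them by Lemma 3, with equal weights and the constant $c$, into an algorithm $B_I$.

If $\hat\theta\notin I$, one of these endpoints is a best coin in $I$, by (2). If $\hat\theta\in I$, write $\hat\theta=\sin^2\psi$ and $z=\sin^2\phi$. Since $\sin2\phi\ge\sin d_k\ge d_k/2$,

$$|\hat\theta-z|=|\sin(\psi-\phi)\sin(\psi+\phi)|\le\frac{d_k}2\Big(\sin2\phi+\frac{d_k}2\Big)\le2d_k\sqrt{z(1-z)}.$$

It follows that

$$L_z-L_{\hat\theta}=TD(\hat\theta,z)\le cT\,\frac{(\hat\theta-z)^2}{z(1-z)}\le16c.$$

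In both cases,

$$L_{B_I}-L_p\le(16+\ln3)\,c\qquad\text{for all }p\in I. \tag{10}$$

*The other nodes.* Let $I$ have level $j<k$. Put $m_I=\inf_I\lambda$ and $c_I=m_I+\omega(d_j)$, so that $\lambda\le c_I$ on $I$. Let $\alpha=m_I/c_I$. Form $B_I$ by Lemma 3, giving the algorithm of each child $I'$ a weight proportional to $(M(I')/M(I))^\alpha$. By concavity the normalizing sum is at most $2^{1-\alpha}$. Therefore

$$L_{B_I}-L_{B_{I'}}\le m_I\ln\frac{M(I)}{M(I')}+\omega(d_j)\ln2. \tag{11}$$

*The bound.* Let $B$ be the algorithm at the root. Given $p$, add (11) along the path to a leaf containing $p$. On this path $m_I\le\lambda(p)$, the logarithms are nonnegative and telescope, and the leaf has mass at least $e^{-r(p)}$. With (9) and (10) we obtain

$$R_{\max}(B,T,p)\le\lambda(p)\,r(p)+Cc+\ln2\sum_{j<k}\omega(d_j).$$

For $j<k$ we have $4^j<T$ and $\omega(d_j)\le2\omega(2^{-j})$. The terms of $\Omega_T$ with $4^{j-1}<n\le4^j$ add up to at least $\frac34\omega(2^{-j})$. So the last sum is at most $C\Omega_T$, and Lemma 2 completes the proof. ∎

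## 6 Absolute loss

The absolute loss $|x-a|$ is not proper. A statistician who knows $p$ predicts 0 when $p<1/2$ and 1 when $p>1/2$, and both regrets should be measured against that prediction.

The average regret of every algorithm is then nonnegative, and tends to zero as $p\to1/2$ from either side. Hence $G_T$ equals the min-max worst-case regret against the two predictions 0 and 1. Cover [4] showed that this is asymptotic to $\sqrt{T/(2\pi)}$. For this loss, the value of randomness is the entire worst-case regret.

## 7 Conclusions and open problems

The small gap found by Freund is a property of the class of biased coins. Under the log loss, whatever can be guaranteed on average over coin flips can be guaranteed on every sequence at a cost of less than one bit. For other mixable losses the cost stays bounded provided that the curvature of the loss varies regularly enough.

We have not determined three constants. For the log loss, $\sup_TG_T$ lies between $1/2$ and $9/16$, and we expect it to equal $1/2$. For the square loss, we know only that it is finite and at least $1/4$. The best coefficient of $\ln\ln T$ in Theorem 3 is also open.

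## References

[1] L. Birgé and P. Massart. Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli*, 4:329–375, 1998.

[2] N. Cesa-Bianchi and G. Lugosi. On prediction of individual sequences. *Annals of Statistics*, 27:1865–1895, 1999.

[3] B. S. Clarke and A. R. Barron. Jeffreys' prior is asymptotically least favorable under entropy risk. *J. Statistical Planning and Inference*, 41:37–60, 1994.

[4] T. M. Cover. Behavior of sequential predictors of binary sequences. In *Fourth Prague Conference on Information Theory*, 1965.

[5] D. W. DeTemple. A quicker convergence to Euler's constant. *American Mathematical Monthly*, 100:468–470, 1993.

[6] T. van Erven, M. D. Reid, and R. C. Williamson. Mixability is Bayes risk curvature relative to log loss. *J. Machine Learning Research*, 13:1639–1663, 2012.

[7] M. Feder and Y. Polyanskiy. Sequential prediction under log-loss and misspecification. In *COLT*, 2021.

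[8] Y. Freund. Predicting a binary sequence almost as well as the optimal biased coin. In *COLT*, pages 89–98, 1996.

[9] P. Gaillard and S. Gerchinovitz. A chaining algorithm for online nonparametric regression. In *COLT*, 2015.

[10] P. Grassberger. Finite sample corrections to entropy and dimension estimates. *Physics Letters A*, 128:369–373, 1988.

[11] D. Haussler, J. Kivinen, and M. K. Warmuth. Tight worst-case loss bounds for predicting with expert advice. In *EuroCOLT*, pages 69–83, 1995.

[12] W. M. Koolen. The Pareto regret frontier. In *NIPS*, pages 863–871, 2013.

[13] J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279, 2023.

[14] J. Rissanen. Fisher information and stochastic complexity. *IEEE Trans. Information Theory*, 42:40–47, 1996.

[15] M. J. Schervish. A general method for comparing probability assessors. *Annals of Statistics*, 17:1856–1879, 1989.

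[16] Yu. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 23:175–186, 1987.

[17] V. Vovk. Aggregating strategies. In *COLT*, pages 371–383, 1990.

[18] V. Vovk. Competitive on-line statistics. *International Statistical Review*, 69:213–248, 2001.

[19] Q. Xie and A. R. Barron. Minimax redundancy for the class of memoryless sources. *IEEE Trans. Information Theory*, 43:646–657, 1997.

[20] Q. Xie and A. R. Barron. Asymptotic minimax regret for data compression, gambling, and prediction. *IEEE Trans. Information Theory*, 46:431–445, 2000.

[21] S. Yagli, Y. Altuğ, and S. Verdú. Minimax Rényi redundancy. arXiv:1701.01103, 2017.

## A Proof of Lemma 1

(a) DeTemple [5] proved that $0<H_j-\gamma-\ln(j+\frac12)<1/(24j^2)$ for $j\ge1$. Since $e^y-1\le y/(1-y)$ for $0\le y<1$,

$$0<\epsilon_j\le\frac{j+1/2}{24j^2-1}.$$

The right side is at most $1/(16(j+1))$ when $8j^2-24j-9\ge0$, which holds for $j\ge4$. For $j=0,1,2,3$ the values of $\epsilon_j$ are $0.0614\ldots$, $0.0262\ldots$, $0.0162\ldots$ and $0.0117\ldots$. These are below $1/16$, $1/32$, $1/48$ and $1/64$ respectively.

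(b) We have $H_j=\int_0^1\frac{1-s^j}{1-s}\,ds$ and $Es^J=(1-p+ps)^T$. The substitution $z=1-p+ps$ gives

$$EH_J=\int_{1-p}^1\frac{1-z^T}{1-z}\,dz\ \ge\ H_T-\int_0^{1-p}\frac{dz}{1-z}=H_T+\ln p.\qquad∎$$

## B Proof of Theorem 2

We draw the sequence from a beta mixture, as in Vovk's lower bound for the square loss [18].

Fix $\varepsilon\in(0,1)$ and put $N=\varepsilon T$. If the first $n$ bits contain $k_n$ ones, let

$$a_n=\frac{k_n+Np_0}{n+N}.$$

Let $[a]$ be the point of $I$ nearest to $a$. The algorithm $A$ predicts $[a_n]$ at trial $n+1$. Sums below run over $0\le n<T$.

Draw $\theta$ from the beta distribution with parameters $Np_0$ and $N(1-p_0)$, and draw $\mathbf X\sim P_\theta$. Then $a_n$ is the conditional mean of $\theta$, and of the next bit, given the first $n$ bits. Let $\hat\theta$ be the fraction of ones in $\mathbf X$, and put

$$v=E(\hat\theta-\theta)^2=\frac{E\,\theta(1-\theta)}T\sim\frac{p_0(1-p_0)}T.$$

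Given $\hat\theta$, draw a fresh sequence from $P_{\hat\theta}$ and let $a_n'$ be its value of $a_n$.

*Quadratic approximation.* Each of $\theta,\hat\theta,a_n,a_n'$ has fourth moment $O(T^{-2})$ about $p_0$, uniformly in $n$. This follows from the moments of the beta and binomial distributions and from $N=\varepsilon T$.

Put $\beta=\lambda(p_0)/(2p_0(1-p_0))$. The function $D(p,[a])$ is bounded on $[0,1]^2$. By (2) and continuity at $p_0$, for each $\eta>0$ there is a $K$ such that

$$\big|D(p,[a])-\beta(p-a)^2\big|\le\eta(p-a)^2+K\big((p-p_0)^4+(a-p_0)^4\big)$$

for all $p,a$. So if $U$ and $U'$ are among the variables above or equal to $p_0$, then, uniformly in $n$,

$$E\,D(U,[U'])=\beta E(U-U')^2+o(1/T). \tag{12}$$

*The regret of $B$.* For any algorithm $B$, properness gives $E(L_{p_0}-L_B)\le\sum_nED(a_n,p_0)$. Also,

$$L_{p_0}-L_{[\hat\theta]}=T\big(D(\hat\theta,p_0)-D(\hat\theta,[\hat\theta])\big).$$

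By (12) and the orthogonality of conditional means,

$$\begin{aligned}E\big(L_B-L_{[\hat\theta]}\big)&\ge\beta\Big(TE(\hat\theta-p_0)^2-\sum_nE(a_n-p_0)^2\Big)-o(1)\\&=\beta\Big(Tv+\sum_nE(\theta-a_n)^2\Big)-o(1).\end{aligned} \tag{13}$$

The error term does not depend on $B$.

*The average regret of $A$.* We have $R_{\rm av}(A,T,p)=O(T)$ uniformly in $p$, and $\hat\theta\notin I$ has probability $O(T^{-2})$. So (12) gives

$$E\,R_{\rm av}(A,T,[\hat\theta])=\beta\sum_nE(\hat\theta-a_n')^2+o(1). \tag{14}$$

Under a coin $p$, the mean squared error of $a_n$ is

$$\frac{np(1-p)+N^2(p-p_0)^2}{(n+N)^2}.$$

This is a quadratic in $p$ with leading coefficient at most $N^2/(n+N)^2$. Since $E(\hat\theta\mid\theta)=\theta$,

$$\sum_n\big(E(\hat\theta-a_n')^2-E(\theta-a_n)^2\big)\le v\sum_n\frac{N^2}{(n+N)^2}\le v(N+1).$$

Subtract (14) from (13) and bound the expectation by a supremum. This gives

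$$G_T(I)\ge\beta v(T-N-1)-o(1).$$

The right side tends to $(1-\varepsilon)\lambda(p_0)/2$, and $\varepsilon$ was arbitrary. ∎

## C Proofs of Lemmas 2 and 3

**Proof of Lemma 2:** On the first trial $A^*$ predicts $1/2$, which contributes at most $c\ln2$ to $\lambda(p)r(p)$.

Fix $n\ge1$. Let $a$ be the prediction of $A$ at trial $n+1$, as a function of the first $n$ bits, and put $\delta=1/(4n^2)$. It suffices to find $b:\{0,1\}^n\to[\delta,1-\delta]$ such that

$$\lambda(p)\,E_pD_{\rm KL}(p\|b)\le E_pD(p,a)+\frac c{n^2}+C\,\frac{\omega(n^{-1/2})}n\qquad\text{for all }p. \tag{15}$$

The lemma then follows by summing over $n$.

We may discard the coins for which the right side is infinite. The left side is convex and continuous in $b$, which ranges over a compact convex set. By the minimax theorem and compactness, it is enough to satisfy (15) on average over $p$, for each finitely supported prior, with $b$ allowed to depend on the prior.

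Draw $p$ from such a prior and then draw $n$ bits from $P_p$. Let $\bar p$ be the posterior mean of $p$, and take $b=\delta+(1-2\delta)\bar p$. Then

$$D_{\rm KL}(p\|b)\le D_{\rm KL}(p\|\bar p)-\ln(1-2\delta)\le D_{\rm KL}(p\|\bar p)+n^{-2}.$$

Properness gives $ED(p,\bar p)\le ED(p,a)$. Writing $h=h(p,\bar p)$, we get from (2) and (7)

$$\lambda(p)D_{\rm KL}(p\|\bar p)\le D(p,\bar p)+\omega(h)\,h^2\,(2+\ln W),\qquad W=\frac p{\bar p}+\frac{1-p}{1-\bar p}.$$

If $\bar p\in\{0,1\}$ then $p=\bar p$ almost surely, and we read $0/0$ as 0. It remains to bound the expectation of the last term.

Since $\bar p$ is the posterior mean, $EW\le2$. As $W\ge1$, we have $E(2+\ln W)^2\le4EW\le8$.

The function $h^6(\hat\theta,\cdot)$ is convex, so conditional Jensen and (8) give

$$\|h(\hat\theta,\bar p)\|_6\le\|h(\hat\theta,p)\|_6\le C/\sqrt n.$$

By the triangle inequality, $\|h\|_6\le C/\sqrt n$. Finally, $\omega(h)\le(1+\sqrt n\,h)\,\omega(n^{-1/2})$, so the Cauchy–Schwarz inequality yields

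$$E\big[\omega(h)h^2(2+\ln W)\big]\le\sqrt8\;\omega(n^{-1/2})\,\big\|h^2+\sqrt n\,h^3\big\|_2\le C\,\frac{\omega(n^{-1/2})}n.\qquad∎$$

**Proof of Lemma 3:** Put $f_x(a)=e^{-\ell(a,x)/c_I}$. Because $\lambda\le c_I$, the function $f_1(b)/b$ is nonincreasing and $f_0(b)/(1-b)$ is nondecreasing on $I\cap(0,1)$. For $a$ and $b$ in this set, let

$$\Phi(b)=(1-a)\frac{f_0(b)}{f_0(a)}+a\,\frac{f_1(b)}{f_1(a)}.$$

This function is locally absolutely continuous, and almost everywhere

$$\Phi'(b)=\frac{\lambda(b)}{c_I}\left(\frac{f_1(b)/b}{f_1(a)/a}-\frac{f_0(b)/(1-b)}{f_0(a)/(1-a)}\right).$$

The derivative is nonnegative for $b<a$ and nonpositive for $b>a$. Hence $\Phi(b)\le\Phi(a)=1$.

At each trial, let $b_i$ be the prediction of $A_i$. Let the weights $v_i$ sum to 1 and be proportional to $w_ie^{-L_{A_i}/c_I}$, with the losses accumulated so far. By continuity we can predict a point $a$ between the smallest and largest $b_i$ with $f_0(a)=\sum_iv_if_0(b_i)$. Averaging the inequalities $\Phi(b_i)\le1$ then gives $f_1(a)\ge\sum_iv_if_1(b_i)$.

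Multiplying over the trials shows that the total loss $L$ satisfies $e^{-L/c_I}\ge\sum_iw_ie^{-L_{A_i}/c_I}$. ∎

## D An example in which randomness is worth more than a constant

We prove Theorem 5. The coins form a Cantor set, and the curvature of the loss is placed in its gaps. A coin from the set makes little use of this curvature, but an adversary can visit one gap at each scale.

*The construction.* Let $\sigma\le2^{-11}$ be a negative power of 2, to be fixed at the end. The only *cell* of level 0 is $[1/4,3/4]$. A cell of level $j$ has length $l_j=\sigma^{2j}/2$. Its two children are the closed intervals of length $l_{j+1}$ at its ends. Its *core* is the open interval with the same center and of length $s_j=\sigma l_j$, which is disjoint from the children.

Let $\mathcal P$ be the set of points that lie in a cell of every level. Let $F$ be the complement of the union of all cores, and put

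$$\lambda(p)=\omega\big(\operatorname{dist}(p,F)\big).$$

Then $\lambda\le\omega(1)$, and $\lambda$ has modulus $\omega$ because $\omega$ is nondecreasing and subadditive. The integral of $\lambda$ over a cell of level $j$ is at most

$$\sum_{i\ge0}2^is_{j+i}\,\omega(s_j)\le2s_j\,\omega(s_j). \tag{16}$$

On $[1/4,3/4]$ we have $4\le1/(s(1-s))\le6$, so (2) gives

$$D(p,a)\le6\,|p-a|\,\Big|\int_p^a\lambda(s)\,ds\Big|. \tag{17}$$

*The average regret.* Let $A$ predict a point of $\mathcal P$ nearest to the current fraction of ones, and any point of $\mathcal P$ on the first trial.

Suppose $p\ne a$ lie in $\mathcal P$ and their smallest common cell has level $j$. Then $|p-a|\ge l_j/2\ge s_j$. By (16) and (17),

$$D(p,a)\le24\,\sigma\,|p-a|^2\,\omega(|p-a|).$$

After $n$ flips of a coin $p\in\mathcal P$, the prediction satisfies $|p-a|\le2|\hat\theta-p|$. The inequality $\omega(s)\le(1+\sqrt n\,s)\,\omega(n^{-1/2})$ and (8) then give $E_pD(p,a)\le C\sigma\,\omega(n^{-1/2})/n$. The first trial contributes at most $6\sigma\omega(1)$. Hence

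$$V_{\rm av}(\mathcal P,T)\le C_1\sigma\,\Omega_T, \tag{18}$$

where $C_1$ is absolute and does not depend on $\sigma$.

*The worst-case regret.* Choose cells $I_0\supset I_1\supset\cdots$ by taking a uniformly random child at each level, and let $p\in\mathcal P$ be their common point. Let $\xi_j$ be the endpoint of the core of $I_j$ on the side of $I_{j+1}$.

Generate the sequence in phases $j=0,1,\dots$, where phase $j$ consists of $n_j=s_j^{-2}/16$ flips of the coin $\xi_j$. Use the largest number $m$ of complete phases that fit into $T$ trials, and fill the remaining trials with flips of the coin $p$.

Fix an algorithm $B$. A trial of phase $j$ on which it predicts $b$ contributes $E\big(D(\xi_j,b)-D(\xi_j,p)\big)$ to $E(L_B-L_p)$. The remaining trials contribute a nonnegative amount.

We bound the first term by Le Cam's two-point argument. Given $I_j$ and the earlier phases, $\xi_j$ is equally likely to be either endpoint $\xi^-$ or $\xi^+$ of the core. The two corresponding laws of the bits in phase $j$ have divergence at most $6n_js_j^2=3/8$. By Pinsker's inequality, their total variation distance is below $1/2$.

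Any prediction $b$ is separated from one of $\xi^\pm$ by half of the core. So

$$D(\xi^-,b)+D(\xi^+,b)\ge4\int_{s_j/4}^{s_j/2}t\,\omega(t)\,dt\ge\frac{s_j^2\,\omega(s_j)}{16}.$$

Consequently $ED(\xi_j,b)\ge s_j^2\,\omega(s_j)/64$.

Between $\xi_j$ and $p$, the function $\lambda$ vanishes outside $I_{j+1}$. By (16) and (17),

$$D(\xi_j,p)\le12\,l_j\,s_{j+1}\,\omega(s_j)=12\,\sigma s_j^2\,\omega(s_j)\le s_j^2\,\omega(s_j)/128.$$

Phase $j$ therefore contributes at least $2^{-11}\omega(s_j)$. As $B$ was arbitrary,

$$V_{\max}(\mathcal P,T)\ge2^{-11}\sum_{j<m}\omega(s_j). \tag{19}$$

*The comparison.* By the choice of $m$, we have $T<\sum_{j\le m}n_j\le s_m^{-2}$. The terms of $\Omega_T$ with $s_j^{-2}<n\le s_{j+1}^{-2}$ add up to at most $4\ln(1/\sigma)\,\omega(s_j)$. Those with $n\le s_0^{-2}$ add up to at most $4\ln(1/\sigma)\,\omega(1)$. With (18) and (19), this gives

$$V_{\max}(\mathcal P,T)-V_{\rm av}(\mathcal P,T)\ge\left(\frac{2^{-13}}{\ln(1/\sigma)}-C_1\sigma\right)\Omega_T-\omega(1).$$

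Fix $\sigma$ so small that the bracket is positive, and call its value $\kappa$. Finally, $G_T\ge V_{\max}(\mathcal P,T)-V_{\rm av}(\mathcal P,T)$ by definition (3). ∎
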